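# Higher-Order Datalog with Negation over Infinite Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Higher-Order Datalog$^\neg$ under the semantics of Bogaerts et al., when the universe is the set of natural numbers with built-in arithmetic and input relations may be infinite. Let $k\ge1$. Stratified $(k+1)$-order programs without existential predicate variables define exactly the hyperarithmetical queries of level below a tower of $k+1$ copies of $\omega$, so all orders together give the levels below $\varepsilon_0$. When such variables are allowed, stratified $(k+1)$-order programs capture $(k+1)$-th order arithmetic. For arbitrary $(k+1)$-order programs, the well-founded semantics captures the inductive definitions over that arithmetic, while cautious and brave reasoning capture $\Pi^{k+1}_1$ and $\Sigma^{k+1}_1$. The trade-off between order and non-determinism is therefore provably strict. Under the well-founded semantics, existential predicate variables cannot in general be removed at the same order, but two additional orders always suffice. Whether one additional order suffices for second-order programs with input relations is independent of ZFC, provided ZFC is consistent.

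## 1 Introduction

The expressive power of first-order logic programs with negation is understood in two settings. Over finite databases it is measured by complexity classes. Over an infinite Herbrand universe, which arises as soon as a program has a function symbol, it is measured by definability. There, stratified programs define the arithmetical relations (Apt and Blair 1990). The well-founded semantics and cautious stable reasoning both define the $\Pi^1_1$ relations (Schlipf 1995; see also Van Gelder 1993 and Marek et al. 1994).

At higher orders, the finite setting has been worked out by Charalambidis et al. (2019, 2025, 2026). The 2025 paper uses the semantics of Bogaerts et al. (2024). It shows that $(k+1)$-order programs capture $k$-EXPTIME under the well-founded semantics, and $k$-NEXPTIME and its complement under stable models. It draws three conclusions about the language:

1. Restricting to stratified programs loses nothing under the well-founded semantics.
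2. Existential predicate variables can be removed without raising the order.
3. One additional order can replace non-determinism.

Whether the additional order gives strictly more power is an open question of complexity theory.

In this paper we develop the infinite half of the theory. The first two conclusions turn out to depend on finiteness, and the third becomes a strict separation. Table 1 lists the characterizations. Its first column is known, and we prove the others. We write $\lambda_0=\omega$ and $\lambda_{k+1}=\omega^{\lambda_k}$; the classes are defined in Section 2.

**Table 1.** Expressive power over the natural numbers. The sign $\nexists$ excludes existential predicate variables.

| Fragment | Semantics | Order 1 | Order 2 | Order $k+1$ |
|---|---|---|---|---|
| Stratified, $\nexists$ | Well-founded | $\Sigma^0_{<\omega}$ | $\Sigma^0_{<\omega^\omega}$ | $\Sigma^0_{<\lambda_k}$ |
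| Stratified | Well-founded | arithmetical | analytical | $\mathrm{HA}_k$ |
| Full | Well-founded | $\Pi^1_1$ | $\mathrm{IND}_1$ | $\mathrm{IND}_k$ |
| Full or $\nexists$ | Stable, cautious | $\Pi^1_1$ | $\Pi^2_1$ | $\Pi^{k+1}_1$ |
| Full or $\nexists$ | Stable, brave | $\Sigma^1_1$ | $\Sigma^2_1$ | $\Sigma^{k+1}_1$ |

Our main contributions are the following.

- **Stratification and $\varepsilon_0$.** In stratified programs without existential predicate variables, each order contributes exactly one ordinal exponential. This extends the Apt–Blair theorem to all orders.

- **A strict hierarchy.** At every order above the first, stratified programs are strictly weaker than arbitrary programs under the well-founded semantics. These are strictly weaker than programs under stable models, which are strictly weaker than stratified programs of the next order. Schlipf's equivalence of the two semantics thus holds only at order one.

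- **The cost of existential predicate variables.** Under the well-founded semantics, removing them costs at least one order in general, and at most two. For second-order programs with input relations, the cost is one in the constructible universe $L$ and two after adding a Cohen real to $L$.

Several tools come from mathematical logic. The ordinal bounds use the jump of Gentzen (1943) and the normalization of infinite terms of Tait (1965); see also Schwichtenberg and Wainer (1975). Their closest precedent is Feferman's analysis of Gödel's T with a non-constructive search operator, which also leads to the hyperarithmetical levels below $\varepsilon_0$ (see Avigad and Feferman 1998). The upper bounds for the well-founded semantics adapt reflection arguments for non-monotone inductions (Richter and Aczel 1974) and the divergence witnesses of Moschovakis (1967).

Section 2 fixes the setting. Sections 3, 4 and 5 treat stratified programs, the well-founded semantics and stable models. Section 6 concerns existential predicate variables, and Section 7 lists open questions. The semantic lemmas and the longer upper bounds are proved in the appendices. We work in ZFC throughout.

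## 2 Higher-Order Datalog over Infinite Databases: Preliminaries

We use the syntax of Charalambidis et al. (2025). Predicate types are $\pi::=o\mid\rho\to\pi$ and argument types are $\rho::=\iota\mid\pi$. Their orders are
$$\mathit{order}(\iota)=0,\qquad \mathit{order}(o)=1,\qquad \mathit{order}(\rho\to\pi)=\max\{\mathit{order}(\rho)+1,\mathit{order}(\pi)\}.$$

An expression is a possibly partial application $h(E_1,\dots,E_m)$ of a variable or constant $h$. A rule has a head $p(\bar X)$ with distinct variables. Its body is a list of expressions of type $o$, each possibly negated. In a *$k$-order program*, constants have order at most $k$ and variables have order at most $k-1$.

A variable of a rule is *existential* if it is absent from the head. In a *$\nexists$-program*, all existential variables have type $\iota$. A program is *stratified* if its predicates can be assigned strata so that no body uses a higher stratum than its head, and every predicate that is negated or occurs inside an argument has a strictly lower one.

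The type $\iota$ denotes $\mathbb N$, the Herbrand universe of one constant and one unary function symbol. Equality, zero, successor, addition and multiplication are built-in predicates. (The last two could be defined by the usual positive rules.) Each predicate type denotes the set of all two-valued relations of that type. Members of these domains are called *objects*.

A *database* $D$ assigns an arbitrary relation on $\mathbb N$ to each symbol of a finite, possibly empty, input schema. A *query* is a set of pairs $(D,\bar n)$, where $\bar n$ is a tuple of numbers of fixed length.

### Semantics

A *ground atom* is $p(\bar d)$, where $\bar d$ are objects and $p$ is neither built-in nor an input predicate. An *interpretation* is a pair $(I,J)$ of sets of ground atoms with $I\subseteq J$. Atoms in $I$ are true, atoms outside $J$ are false, and the rest are undefined. We write $(I,J)\preceq(I',J')$ if $I\subseteq I'$ and $J'\subseteq J$.

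Variables range over objects, and expressions of predicate type denote three-valued relations. A *completion* of such a relation is an object that agrees with it wherever it is defined. A number is its own completion. The expression $h(E_1,\dots,E_m)$ is true at $\bar e$ if $h(\bar d,\bar e)$ is true for all completions $d_i$ of the values of the $E_i$. It is false if $h(\bar d,\bar e)$ is false for all of them, and undefined otherwise. Negation and conjunction follow Kleene's tables.

A *body of* $p(\bar d)$ is the body of a rule for $p$, with $\bar d$ assigned to the head variables and any values assigned to the existential ones. Let $A_1(I,J)$ be the set of ground atoms with a true body, and $A_2(I,J)$ the set of those with a body that is not false. The operator $A=(A_1,A_2)$ is $\preceq$-monotone. For a set $X$ of ground atoms, let $X^\uparrow$ be the least $Y\supseteq X$ with $A_2(X,Y)\subseteq Y$.

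The following restates the definition of Bogaerts et al. (2024).

**Definition 1.** An interpretation $(I,J)$ is a *three-valued stable model* if:

- **(S1)** $A(I,J)=(I,J)$.
- **(S2)** If $U\subseteq I$ and no member of $U$ has a true body in $(I\setminus U,J)$, then $U=\emptyset$.
- **(S3)** If $U\subseteq J\setminus I$ and all bodies of members of $U$ are false in $(I,J\setminus U)$, then $U=\emptyset$.

A *stable model* is one with $I=J$. The *well-founded model* is the $\preceq$-least three-valued stable model.

Given (S1), condition (S2) says that $I$ is the least fixpoint of $A_1(\cdot,J)$, and (S3) says that $J=I^\uparrow$. The well-founded model exists over any universe (Denecker et al. 2004).

Two lemmas, proved in Appendix A, will be used throughout. The first extends the construction of Van Gelder et al. (1991).

**Lemma 1.** *Let $I_0=\emptyset$, let $J_0$ contain all ground atoms, and put*
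$$I_{\alpha+1}=I_\alpha\cup A_1(I_\alpha,J_\alpha),\qquad J_{\alpha+1}=J_\alpha\cap I_\alpha^\uparrow,$$
*taking unions and intersections, respectively, at limits. These stages converge to the well-founded model.*

**Lemma 2.** *Fix a three-valued stable model and a set $\mathcal P$ of predicates, such that all other predicates in their rules are two-valued in the model. Suppose that members of $\mathcal P$ occur in the bodies of these rules only in positive literals $q(\bar E)$ or $g(q(\bar E))$. Here $q\in\mathcal P$, the expressions $\bar E$ contain no member of $\mathcal P$, and $g\notin\mathcal P$ is a constant denoting an upward closed family of relations. Then the members of $\mathcal P$ are two-valued in the model and denote the least fixpoint of their rules.*

In particular, a stratified program denotes the iterated least fixpoint of its strata. Each of these fixpoints is reached in $\omega$ steps, because a body consults only finitely many atoms of its own stratum.

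A program defines the query consisting of the pairs $(D,\bar n)$ for which a designated atom $\mathtt{out}(\bar n)$ is true. Truth may be required in the well-founded model, in all stable models, or in some stable model. For $k$-order programs this gives the classes $\mathrm{WF}_k$, $\mathrm{Caut}_k$ and $\mathrm{Brave}_k$. Stratified programs give $\mathrm{Strat}_k$. A superscript $\nexists$ restricts a class to $\nexists$-programs.

### Definability classes

An *infinitary formula* is a countable well-founded tree built from input facts with $\neg$, $\bigvee$ and $\bigwedge$. A query is in $\Sigma^0_{<\lambda}$ if it is defined by a computable family $(F_{\bar n})$ of such formulas whose heights are bounded by some $\alpha<\lambda$.

For $\lambda=\lambda_k$ or $\lambda=\varepsilon_0=\sup_k\lambda_k$, this is the union of the levels $\Sigma^0_\alpha$, $\alpha<\lambda$, of the hyperarithmetical hierarchy. Over the empty schema it consists of the relations computable from some iterated Turing jump $\emptyset^{(\alpha)}$ with $\alpha<\lambda$. These classes grow strictly with $\lambda$ and lie inside $\Delta^1_1$ (Ash and Knight 2000).

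A *$k$-formula* is a formula of higher-order logic over the built-in and input predicates whose variables have order at most $k$.

- $\mathrm{HA}_k$ consists of the queries defined by $k$-formulas, that is, in $(k+1)$-th order arithmetic.
- $\mathrm{IND}_k$ consists of the queries defined by a component of the least solution of a finite system $P_i(\bar X)\Leftrightarrow\varphi_i(\bar X,\bar P)$. The $\varphi_i$ are $k$-formulas in which the additional symbols $\bar P$ occur positively.
- $\Sigma^{k+1}_1$ consists of the queries defined by $\exists\bar S\,\varphi$, where $\bar S$ have order at most $k+1$ and $\varphi$ is a $k$-formula with the additional symbols $\bar S$. Their complements form $\Pi^{k+1}_1$.

Both $\mathrm{IND}_k$ and $\Sigma^{k+1}_1$ have universal relations for their subsets of $\mathbb N$. By diagonalization, neither is closed under complement.

A $k$-formula translates into a non-recursive $(k+1)$-order program, with one predicate for each subformula. If it quantifies only over numbers, the result is a $\nexists$-program.

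For $k\ge1$, call a set *small* if its cardinality is at most $\beth_{k-1}$, the largest cardinality of a type of order $k-1$. Adding an index argument of order $k-1$ to a relation of order at most $k$ keeps its order at most $k$. Hence $k$-formulas can quantify over small sets of ground atoms of a $(k+1)$-order program, and over relations on such sets. They can also express that a relation on ground atoms is well-founded, by excluding infinite descending sequences.

## 3 Expressive Power of Stratified Programs

Let $k\ge1$. In the finite setting, higher-order relations serve to count up to a tower of exponentials. Here we use them to iterate an operator along a tower of $\omega$'s.

### 3.1 Evaluating infinitary formulas

Fix a computable family $(F_{\bar n})$ of height at most $\alpha<\lambda_k$, and code its nodes by numbers. For $R\subseteq\mathbb N$, let $\Gamma(R)$ consist of $R$ and all pairs $\langle v,b\rangle$ such that node $v$ receives truth value $b$ in one step, from $D$ and the values of its children recorded in $R$.

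Let $\Gamma^\beta$ be the $\beta$-th iterate from $\emptyset$, with unions at limits. Only correct values are recorded, and every node has a value once $\beta>\alpha$.

The operator $\Gamma$ is arithmetical in $R$ and $D$. It is therefore defined by a predicate `step` of a non-recursive second-order $\nexists$-program. It remains to iterate `step` more than $\alpha$ times.

### 3.2 Representing ordinals

Let $\tau_1=\iota\to o$ and $\tau_{j+1}=\tau_j\to\tau_j$, so that $\tau_j$ has order $j$. We assign *indices* to objects of these types; an object may have several.

- A set of type $\tau_1$ has index $\beta$ if it equals $\Gamma^\beta$.
- An object $f$ of type $\tau_{j+1}$ has index $\gamma$ if $f(g)$ has index $\beta+\omega^\gamma$ whenever $g$ has index $\beta$.

If each $f_n$ has index $\gamma_n$, then $\bigcup_nf_n$ has index $\sup_n\gamma_n$. At $\tau_1$ this holds because the stages increase and are continuous at limits. At higher types it follows by induction, since $\beta+\omega^\gamma$ is continuous in $\gamma$.

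For $f$ of type $\tau_j$ with $j\ge2$, put $f^\omega(g)=\bigcup_nf^n(g)$. If $f$ has index $\gamma$ and $g$ has index $\beta$, then $f^n(g)$ has index $\beta+\omega^\gamma\cdot n$. Thus $f^\omega$ has index $\gamma+1$. The map $f\mapsto f^\omega$, which has type $\tau_{j+1}$, therefore has index $0$. It is defined by:

```
iter_j(F,G,Ȳ) :- G(Ȳ).
iter_j(F,G,Ȳ) :- iter_j(F,F(G),Ȳ).
```

So for every $j\le k+1$ there is a constant $z_j$ of type $\tau_j$ and index $0$. Take an empty predicate for $z_1$, `step` for $z_2$, and `iter_j` for $z_{j+1}$ when $j\ge2$.

A constant of the top type $\tau_{k+1}$ cannot be passed as an argument, but it can be iterated in a new stratum. Starting from $f_0=z_{k+1}$, define:

```
f_{m+1}(G,Ȳ) :- G(Ȳ).
f_{m+1}(G,Ȳ) :- f_{m+1}(f_m(G),Ȳ).
```

Then $f_m$ has index $m$. Applying an object of index $\gamma$ to one of index $0$ gives index $\omega^\gamma$. Hence the set $f_m(z_k,\dots,z_1)$ has as index a tower of $k$ copies of $\omega$ topped by $m$.

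These ordinals are cofinal in $\lambda_k$. Choose $m$ so that the index exceeds $\alpha$, and let $\mathtt{out}(\bar n)$ test whether this set records the root of $F_{\bar n}$ as true. We have proved the following.

**Theorem 1.** *For $k\ge1$, every query in $\Sigma^0_{<\lambda_k}$ is defined by a stratified $(k+1)$-order $\nexists$-program.*

No such program can do better. The proof is in Appendix B.1.

**Theorem 2.** *For $k\ge1$, every query defined by a stratified $(k+1)$-order $\nexists$-program is in $\Sigma^0_{<\lambda_k}$.*

**Corollary 1.** *For $k\ge1$, $\mathrm{Strat}^\nexists_{k+1}=\Sigma^0_{<\lambda_k}$. These classes form a strict hierarchy whose union is $\Sigma^0_{<\varepsilon_0}$.*

### 3.3 Adding existential predicate variables

**Theorem 3.** *For $k\ge1$, $\mathrm{Strat}_{k+1}=\mathrm{HA}_k$.*

*Proof.* Non-recursive programs already define $\mathrm{HA}_k$. Conversely, suppose the strata below a given one are defined by $k$-formulas. Arguments in the given stratum have order at most $k$ and mention only lower strata, so their values are defined by $k$-formulas. An atom of the stratum is true exactly when it ends a finite sequence of atoms, each following from earlier ones by a rule. The existence of such a sequence is expressed by a $k$-formula. ∎

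## 4 Expressive Power under the Well-founded Semantics

Consider a positive system of $k$-formulas with least solution $\mathcal L$. By introducing symbols for subformulas, we may assume that each right-hand side is one of the following:

- a literal without the symbols $\bar P$;
- a conjunction or disjunction of $\bar P$-atoms;
- $\exists Y\,P'(\bar X,Y)$ or $\forall Y\,P'(\bar X,Y)$.

All forms but the last translate directly into rules. For the universal quantifier we use two negations, as in Van Gelder (1993):

```
p(X̄)  :- not np(X̄).
np(X̄) :- not p'(X̄,Y).
```

By (S1), the true atoms of the well-founded model are closed under the system, so they include $\mathcal L$. For the converse, we show two facts by induction on the stages of Lemma 1:

1. Every atom $p(\bar d)\in I_\alpha$ of a system predicate is in $\mathcal L$.
2. If $np(\bar d)\notin J_\alpha$, then $p'(\bar d,e)\in\mathcal L$ for all $e$.

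Stage $0$ and limit stages are immediate. The first fact at $\alpha+1$ follows from both facts at $\alpha$. For the second, suppose $p'(\bar d,e)\notin\mathcal L$. Then $np(\bar d)\in J_\alpha$ and $p'(\bar d,e)\notin I_\alpha$. Hence $np(\bar d)$ has a body that is not false in $(I_\alpha,I_\alpha^\uparrow)$, and it remains in $J_{\alpha+1}$.

**Theorem 4.** *For $k\ge0$, every query in $\mathrm{IND}_k$ is defined by a $(k+1)$-order program under the well-founded semantics.*

The converse is harder than at order one. The set $I^\uparrow$ depends on $I$ both positively and negatively, so Lemma 1 does not describe a positive induction. Appendix B.2 shows that this induction nevertheless ends within the length of a positive one.

**Theorem 5.** *For $k\ge1$, every query defined by a $(k+1)$-order program under the well-founded semantics is in $\mathrm{IND}_k$.*

**Corollary 2.** *For $k\ge1$, $\mathrm{WF}_{k+1}=\mathrm{IND}_k$.*

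## 5 Expressive Power under the Stable Model Semantics

Let $Q\in\Sigma^{k+1}_1$, with $k\ge1$. Put its defining formula in prenex form, replace the number quantifiers of the prefix by quantifiers over singletons, and Skolemize. A Skolem function with arguments of order at most $k$, and values in a predicate type of order at most $k$, is itself a relation of order at most $k+1$. Thus $Q$ is defined by
$$\exists\bar S\;\forall\bar Y\;\psi(\bar X,\bar S,\bar Y),$$
where $\bar Y$ have order at most $k$, and $\psi$ quantifies only over numbers and may contain partial applications of $\bar S$.

Represent each $S$ by the partial application `s(X̄)` of a new constant. Translate $\psi$ into non-recursive $\nexists$-rules for `psi`, and add:

```
s(X̄,Z̄)   :- not ns(X̄,Z̄).      ns(X̄,Z̄) :- not s(X̄,Z̄).
out(X̄)   :- not nout(X̄).       nout(X̄) :- not out(X̄).
bad(X̄,Ȳ) :- out(X̄), not psi(X̄,Ȳ), not bad(X̄,Ȳ).
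```

A two-valued interpretation $M$ satisfies (S1) exactly when the paired predicates are complementary, the rules for $\psi$ are evaluated correctly, `bad` is empty, and $\mathtt{out}(\bar n)$ implies $\forall\bar Y\psi$. Every such $M$ is stable. Indeed, $A_1(\cdot,M)$ derives the chosen atoms in one step and then evaluates the non-recursive rules. Hence `out` bravely defines $Q$, and `nout` cautiously defines its complement.

Conversely, for any $(k+1)$-order program, $M$ is stable if and only if $A_1(M,M)=M$ and there is a well-founded relation $\prec$ on $M$ with
$$a\in A_1(\{b:b\prec a\},M)\quad\text{for all }a\in M.$$
For one direction, order $M$ by the stages of the least fixpoint. For the other, apply the displayed condition to a $\prec$-minimal member of the set $U$ in (S2). This characterization is a $k$-formula in $M$ and $\prec$, which are finite families of relations of order at most $k+1$. We obtain:

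**Theorem 6.** *For $k\ge1$,*
$$\mathrm{Brave}_{k+1}=\mathrm{Brave}^\nexists_{k+1}=\Sigma^{k+1}_1,\qquad \mathrm{Caut}_{k+1}=\mathrm{Caut}^\nexists_{k+1}=\Pi^{k+1}_1.$$

**Corollary 3.** *For $k\ge1$,*
$$\mathrm{Strat}^\nexists_{k+1}\subsetneq\mathrm{Strat}_{k+1}\subsetneq\mathrm{WF}_{k+1}\subsetneq\mathrm{Caut}_{k+1}\subsetneq\mathrm{Strat}_{k+2},$$
*and likewise with $\mathrm{Brave}$ in place of $\mathrm{Caut}$. All separations hold over the empty schema.*

*Proof.* The first class lies in $\Delta^1_1$, while the second contains all analytical relations. The class $\mathrm{HA}_k$ is closed under complement and $\mathrm{IND}_k$ is not.

Membership in a least solution can be expressed as membership in every closed family of relations, or by the existence of a well-founded order of derivation. So $\mathrm{IND}_k\subseteq\Sigma^{k+1}_1\cap\Pi^{k+1}_1$. Neither of the last two classes is closed under complement. Each therefore properly contains their intersection and is properly contained in $\mathrm{HA}_{k+1}$. ∎

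## 6 Removing Existential Predicate Variables

The transformation of Charalambidis et al. (2025) searches for a relation by adding one tuple at a time, so it reaches only finite relations. Over $\mathbb N$, Corollary 1 and Theorem 3 rule out any replacement that preserves stratification, whatever order it uses. Under stable models, Theorem 6 gives a replacement of the same order. This section treats the remaining case, the well-founded semantics.

### 6.1 The order must increase

The following theorem is proved in Appendix C.1.

**Theorem 7.** *Let $k\ge1$. The complement of every query in $\mathrm{WF}^\nexists_{k+1}$ is in $\mathrm{IND}_k$. Consequently $\mathrm{WF}^\nexists_{k+1}\subsetneq\mathrm{WF}_{k+1}$, already over the empty schema.*

### 6.2 Two orders suffice

Recursion through an argument can test whether a relation is empty without searching for a member. Let `P` have type $\rho\to o$, and let `none` be an empty predicate of that type.

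```
same(E,P) :- not E(none).
same(E,P) :- E(P).
empty(P)  :- same(empty,P).
```

**Lemma 3.** *In every three-valued stable model, `empty` is two-valued and holds only of $\emptyset$.*

*Proof.* By Lemma 2, `same(E,P)` is two-valued and says that $\emptyset\in E$ implies $P\in E$. For $P=\emptyset$ this holds for every $E$, so $\mathtt{empty}(\emptyset)$ is true by (S1). For $P\ne\emptyset$ it fails at $E=\{\emptyset\}$.

Let $U$ consist of the true atoms $\mathtt{empty}(P)$ with $P\neq\emptyset$. In $(I\setminus U,J)$, the set $\{\emptyset\}$ is a completion of `empty`. So no member of $U$ has a true body, and $U=\emptyset$ by (S2).

Now let $U$ consist of the undefined atoms $\mathtt{empty}(P)$. In $(I,J\setminus U)$, `empty` denotes exactly $\{\emptyset\}$. So all bodies of members of $U$ are false, and $U=\emptyset$ by (S3). ∎

Both quantifiers over $\rho$ are now available as two-valued, upward closed predicates:

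```
compl(P,Y) :- not P(Y).
some(P)    :- not empty(P).
all(P)     :- not some(compl(P)).
```

By Theorem 5, a query in $\mathrm{WF}_{k+1}$ is defined by a positive system of the form used in Section 4. Translate its quantifier equations as `p(X̄) :- some(p'(X̄))` and `p(X̄) :- all(p'(X̄))`. By Lemma 2, the resulting $\nexists$-program defines the least solution. Since $\rho$ has order at most $k$, `empty` has order at most $k+2$ and `same` has order at most $k+3$.

**Theorem 8.** *For $k\ge1$, $\mathrm{WF}_{k+1}\subseteq\mathrm{WF}^\nexists_{k+3}$.*

### 6.3 One additional order

We use the following standard facts (Moschovakis 2009; Jech 2003). A set $Z\subseteq\mathbb N$ codes the sequence $Z_n=\{m:\langle n,m\rangle\in Z\}$.

- Every $\Pi^1_1$ relation on numbers and sets of numbers has a positive arithmetical inductive definition, with the sets as parameters.
- $\Pi^1_1$ and $\Sigma^1_2$ have the uniformization property. That is, every relation in the class contains a single-valued relation of the same class with the same domain.
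- The relation $R\in L[D]$ is $\Sigma^1_2$.
- If $V=L$, the subsets of $\mathbb N$ have a well-ordering $\le_L$ with countable initial segments, for which the relation $\{Z_n:n\in\mathbb N\}=\{R':R'\le_LR\}$ is $\Sigma^1_2$.

**Lemma 4.** *If $V=L$, then $\mathrm{WF}_2\subseteq\mathrm{WF}^\nexists_3$.*

*Proof.* Call a relation *available* if some third-order $\nexists$-rules give a predicate this two-valued meaning in every three-valued stable model, even after rules for new predicates are added. By Lemma 2, available relations are closed under connectives, number quantifiers and substitution of arithmetically defined sets.

They are also closed under quantifiers with unique witnesses. Suppose $\psi(\bar X,R)$ is available and holds of at most one $R\subseteq\mathbb N$ for each $\bar X$. Add:

```
agree(X̄,N,R) :- not psi(X̄,R).
agree(X̄,N,R) :- R(N).
pick(X̄,N)    :- agree(X̄,N,pick(X̄)).
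found(X̄)     :- psi(X̄,pick(X̄)).
```

Fix $\bar X$. If there is no witness, `psi` fails on every completion, so `found` is false. Otherwise let $R_0$ be the witness. For $n\in R_0$, `agree` holds for every $R$, so $\mathtt{pick}(\bar X,n)$ is true. For $n\notin R_0$, it fails at $R=R_0$. Applying (S2) and then (S3), exactly as in Lemma 3, shows that $\mathtt{pick}(\bar X)$ denotes $R_0$. So `found` is true.

The predicates `some` and `all` over numbers are available directly. By Lemma 2, all $\Pi^1_1$ relations are then available. By $\Pi^1_1$ uniformization and the construction above, so are all $\Sigma^1_2$ relations.

By $\Sigma^1_2$ uniformization, there is an available relation $G(R,Z)$ that assigns to each $R$ exactly one enumeration $Z$ of $\{R':R'\le_LR\}$. A family $P$ of subsets of $\mathbb N$ is nonempty if and only if some pair $(R,Z)$ satisfies
$$G(R,Z)\ \wedge\ P(R)\ \wedge\ \forall n\,\big(P(Z_n)\to Z_n=R\big).$$
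There is at most one such pair, and it can be coded by a single set. Hence `some` and `all` over subsets of $\mathbb N$ are available.

All objects of order one can be coded by subsets of $\mathbb N$. The translation of Section 6.2 now yields a third-order $\nexists$-program for every query in $\mathrm{IND}_1$. ∎

In the other direction, let $\mathrm{HOD}_D$ be the inner model of the sets that are hereditarily definable from ordinals and $D$. Appendix C.2 proves the following.

**Lemma 5.** *If $\mathtt{out}(\bar n)$ is true in the well-founded model of a third-order $\nexists$-program on $D$, then it is also true in the well-founded model computed inside $\mathrm{HOD}_D$.*

**Theorem 9.** *The inclusion $\mathrm{WF}_2\subseteq\mathrm{WF}^\nexists_3$ holds in $L$. It fails in $L[c]$, for $c$ a Cohen real over $L$, already for a stratified program with one unary input relation. Hence it is independent of ZFC, if ZFC is consistent.*

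*Proof.* The first statement is Lemma 4. For the second, consider the Boolean query
$$Q=\{D\subseteq\mathbb N:\text{ some subset of }\mathbb N\text{ is not in }L[D]\}.$$
It is $\Sigma^1_3$, so it belongs to $\mathrm{Strat}_2$. Suppose that a third-order $\nexists$-program $\mathsf P$ defines $Q$ in $L[c]$. This assertion has only the finite object $\mathsf P$ as a parameter. Cohen forcing is weakly homogeneous, so the assertion holds in every Cohen extension of $L$.

Let $d$ consist of the even-numbered bits of $c$. Then $L[d]$ is a Cohen extension of $L$, and $L[c]$ is a Cohen extension of $L[d]$. By weak homogeneity again, the model $\mathrm{HOD}_d$ of $L[c]$ is $L[d]$.

In $L[c]$ we have $d\in Q$, so $\mathsf P$ accepts $d$. By Lemma 5, $\mathsf P$ accepts $d$ in $L[d]$. But $\mathsf P$ defines $Q$ in $L[d]$ too, and there $d\notin Q$. ∎

## 7 Conclusions and Future Work

Over the natural numbers, stratification, well-founded negation and stable models have distinct expressive powers at every order above the first, each given by a classical definability class. The value of existential predicate variables depends on the semantics. They are indispensable for stratified programs and redundant under stable models. Under the well-founded semantics they are worth one or two orders.

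We have bounded $\mathrm{WF}^\nexists_k$ but have not characterized it exactly, and we have proved independence only for second-order programs. Both questions deserve study at all orders. Our results also use built-in arithmetic. Their analogues over a bare infinite set of constants would bear on the question of safety raised by Charalambidis et al. (2025).

## Appendix A: Properties of the Semantics

**Proof of Lemma 1.** Let $(I,J)$ be the well-founded model. We first show that
$$X\subseteq I\quad\text{implies}\quad J\subseteq X^\uparrow.\tag{1}$$
Put $Y=X^\uparrow$. The interpretation $(I\cap Y,J\cap Y)$ lies $\preceq$-above both $(I\cap Y,J)$ and $(X,Y)$. Therefore
$$A_1(I\cap Y,J)\subseteq A_1(I\cap Y,J\cap Y)\subseteq A_2(I\cap Y,J\cap Y)\subseteq A_2(X,Y)\subseteq Y.$$
By (S2) with $U=I\setminus Y$, we get $I\subseteq Y$. Then $A_2(I,Y)\subseteq A_2(X,Y)\subseteq Y$, so $J=I^\uparrow\subseteq Y$. This proves (1).

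By (1) and monotonicity, every stage is an interpretation $\preceq$-below $(I,J)$. It remains to show that the limit $(I_*,J_*)$ is a three-valued stable model.

We have $J_*\subseteq I_*^\uparrow$. For each $\alpha$, the set $I_\alpha^\uparrow$ contains $I_*$ by (1), and it is closed under $A_2(I_*,\cdot)$ by monotonicity. So $I_*^\uparrow\subseteq\bigcap_\alpha I_\alpha^\uparrow=J_*$, and $J_*=I_*^\uparrow$.

Next, $A_1(I_*,J_*)=I_*$ by monotonicity and convergence. Also $J_*=I_*\cup A_2(I_*,J_*)=A_2(I_*,J_*)$. This gives (S1) and (S3).

Finally, suppose $X\subseteq I_*$ and $A_1(X,J_*)\subseteq X$. Induction on $\alpha$ gives $I_\alpha\subseteq X$, so $X=I_*$. This gives (S2). ∎

**Proof of Lemma 2.** Consider any interpretation that agrees with the model $(I,J)$ outside $\mathcal P$. A literal of either permitted form is true exactly when it holds of the true $\mathcal P$-atoms. It is non-false exactly when it holds of the non-false $\mathcal P$-atoms. For $g(q(\bar E))$ this uses upward closure.

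Let $\mathcal L$ be the least fixpoint of the rules. By (S1), $\mathcal L\subseteq I$. Apply (S2) to the $\mathcal P$-atoms of $I\setminus\mathcal L$, and then (S3) to the $\mathcal P$-atoms of $J\setminus\mathcal L$. Since $\mathcal L$ is closed under the rules, both sets are empty. ∎

## Appendix B: The Upper Bounds

### B.1 Proof of Theorem 2

**Unfolding the program.** For every program predicate $p$, add constants $p^n$ denoting its value after $n$ iterations of its stratum. A *closed atom* is a variable-free expression of type $o$ built from constants and numerals. We unfold a closed atom $E$ into a tree $F(E)$.

- An input atom is a leaf. A built-in atom is replaced by its truth value.
- $F(p(\bar E))=\bigvee_nF(p^n(\bar E))$, and $F(p^0(\bar E))$ is false.
- $F(p^{n+1}(\bar E))$ is a disjunction over the rules for $p$ and the assignments of numerals to their existential variables. In each body, first replace every constant $q$ of the stratum of $p$ by $q^n$. Then substitute $\bar E$ and the numerals. Take the conjunction of the resulting literals, unfolding their atoms.

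The last step produces closed atoms because there are no existential predicate variables. We say that $E$ *calls* the atoms unfolded on the right-hand side.

The trees are uniformly computable. If $F(E)$ is well-founded, induction on it shows that it has the truth value of $E$. Each call accounts for at most three levels of the tree. So it suffices to bound the height of the call tree of $\mathtt{out}(\bar n)$ by an ordinal below $\lambda_k$ that does not depend on $\bar n$.

**Infinite terms.** A *simple type* is a finite tuple of simple types. The empty tuple has level $0$. Any other tuple has level one more than the largest level of its entries. Well-typed terms $t$ and abstractions $a$ are generated by
$$t::=x(\bar a)\ \mid\ a(\bar a)\ \mid\ \textstyle\bigsqcup_i t_i,\qquad a::=\lambda\bar x.\,t,$$
where joins are countable and possibly empty. The type of $\lambda\bar x.t$ is the tuple of the types of $\bar x$.

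Terms denote countable ordinals, abstractions denote functions, and a join denotes $\sup_i(t_i+1)$. A term $a(\bar b)$ is a *redex*, and its *degree* is the level of the type of $a$.

Define depth by $|\lambda\bar x.t|=|t|$ and $|t|=\sup(|u|+1)$, where $u$ ranges over the immediate constituents of $t$. For a redex $a(\bar b)$, these are $a$ and the $b_i$.

**Claim (after Tait).** *A closed term of depth below $\omega^2$ whose redexes have degree at most $k$ denotes an ordinal below $\lambda_k$.*

If all $|a_i|<\beta$, induction on $t$ gives
$$|t[\bar a/\bar x]|\le\beta+|t|.\tag{2}$$

Suppose all redexes of $t$ have degree at most $r$, where $r\ge1$. We construct a term $t'$ with the same value, with all degrees below $r$, and with $|t'|\le3^{|t|}$. First transform the constituents. If $t$ is not a redex of degree $r$, we are done, because $3^\gamma+1\le3^{\gamma+1}$.

Otherwise $|t|=\gamma+1$, and we have obtained $(\lambda\bar x.u)(\bar b)$ with $|u|,|b_i|\le3^\gamma$. Put $t'=u[\bar b/\bar x]$. The redexes created by this substitution have degree below $r$. By (2),
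$$|t'|\le3^\gamma+1+3^\gamma\le3^{\gamma+1}.$$

Apply this construction $k$ times. The first round leaves a depth below $\lambda_1$, since $3^{\omega\cdot m}=\omega^m$. A later round takes a depth $\delta<\lambda_j$ to at most $\omega^\delta<\lambda_{j+1}$. The final closed term consists of joins and redexes without arguments, so its value is at most its depth. This proves the claim.

**Measuring calls.** Erase all arguments of type $\iota$. A predicate type of order $j$ then becomes a simple type of level $j-1$. Translate an expression $E=h(E_1,\dots,E_m)$ of predicate type as
$$E^\circ=\lambda\bar y.\,h^*(E_1^\circ,\dots,E_m^\circ,\bar y^\circ).$$
Here $\bar y$ supplies the missing arguments, and individual arguments are omitted. For a variable, $h^*=h$. When $E$ has type $o$, we regard $E^\circ$ as a term.

We may assume that all rules for $p$ have the same head $p(\bar X)$. Let $\bar x$ be its predicate variables. For constants, put:

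- $c^*=\lambda\bar x.\bigsqcup\emptyset$, if $c$ is some $p^0$, and likewise for built-in and input predicates;
- $(p^{n+1})^*=\lambda\bar x.\bigsqcup_BB^\circ$, where $B$ ranges over the finitely many body atoms of the rules for $p$, with each same-stratum $q$ replaced by $q^n$;
- $p^*=\lambda\bar x.\bigsqcup_n\big(p^n(\bar X)\big)^\circ$.

On denotations, the translation commutes with substitution. Hence, if $E$ calls $E'$, the value of $E'^\circ$ is strictly below that of $E^\circ$.

Suppose the constants of lower strata have translations of depth at most $\omega\cdot s$. Then each $(p^n)^*$ has depth below $\omega\cdot(s+1)$, and $p^*$ has depth at most $\omega\cdot(s+1)$. So $\mathtt{out}(\bar n)^\circ$ has depth below $\omega^2$. It does not depend on $\bar n$. Its redexes have degree at most $k$, since constants have order at most $k+1$. The claim gives the required bound. ∎

### B.2 Proof of Theorem 5

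Fix a $(k+1)$-order program. Write $Z^c$ for the complement of a set $Z$ of ground atoms, and put $F_\alpha=J_\alpha^c$.

**Step 1: Positive formulas for truth and falsity.** For arbitrary sets $I,F$ of ground atoms and $E=h(E_1,\dots,E_m)$, define $\mathrm{Tr}_E(\bar e)$ as
$$\forall\bar d\,\Big[\mathrm{Tr}_h(\bar d,\bar e)\vee\bigvee_i\exists\bar x\,\big((\mathrm{Tr}_{E_i}(\bar x)\wedge\neg d_i(\bar x))\vee(\mathrm{Fa}_{E_i}(\bar x)\wedge d_i(\bar x))\big)\Big].$$
The second disjunct says that some $d_i$ is not a completion. Individual arguments are substituted and not quantified. Define $\mathrm{Fa}_E$ in the same way, with $\mathrm{Fa}_h$ in place of $\mathrm{Tr}_h$. For a program predicate $h$, $\mathrm{Tr}_h$ and $\mathrm{Fa}_h$ test membership in $I$ and $F$. For other heads they test the given two-valued meaning.

From these we obtain $\mathrm{Tr}(a;I,F)$, "some body of $a$ is true", and $\mathrm{Fa}(a;I,F)$, "all bodies of $a$ are false". Both are $k$-formulas positive in $I$ and $F$. On an interpretation $(I,F^c)$ they define $A_1$ and the complement of $A_2$. They have the following witness property.

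**(W)** *If $\mathrm{Fa}(a;I,F)$ fails, then $\mathrm{Fa}(a;I\cup Z^c,F\cup Z^c)$ fails for some small $Z$. For a $\nexists$-program, the same holds for $\mathrm{Tr}$.*

Indeed, in negation normal form, the only universal quantifiers of $\neg\mathrm{Fa}$ are those over the tuples $\bar x$. These have order at most $k-1$, so their range is small. For a $\nexists$-program, $\neg\mathrm{Tr}$ adds only universal quantifiers over numbers. Choose witnesses for all existential quantifiers and disjunctions, and let $Z$ collect the ground atoms consulted.

**Step 2: Derivations.** A *derivation* consists of a small set $Z$ of ground atoms, a set $Z_0\subseteq Z$ of *premises*, and a well-ordering $\prec$ of $Z$. A set $X$ *blocks* the derivation if
$$\mathrm{Fa}(b;X,\{c:c\prec b\}^c)\quad\text{for some }b\in Z\setminus Z_0.$$
This condition is positive in $X$. We claim:

**(D)** *$a\in X^\uparrow$ if and only if $a$ belongs to a derivation that has its premises in $X$ and is not blocked by $X$.*

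Given such a derivation, induction along $\prec$ shows $Z\subseteq X^\uparrow$. Conversely, generate $X^\uparrow$ by $Y_0=X$ and $Y_{\beta+1}=Y_\beta\cup A_2(X,Y_\beta)$, with unions at limits. If $b$ enters at $\beta+1$, then (W) provides a small $S_b\subseteq Y_\beta$ for which $\mathrm{Fa}(b;X,S_b^c)$ fails. Close $\{a\}$ under $b\mapsto S_b$. The result is small. Well-order it compatibly with the stages, and take its members in $X$ as premises. This proves (D).

By (D), a single $k$-formula $\theta(x,X)$ defines stage $\alpha+1$ of Lemma 1 from stage $\alpha$. Here a stage is viewed as the disjoint union $X_\alpha$ of $I_\alpha$ and $F_\alpha$.

**Step 3: A positive induction as a clock.** Let $\mathfrak M$ be the structure formed by the objects of the finitely many types of order at most $k$ needed for the program and the coding, with application and arithmetic. It has a definable coding of finite sequences. Input relations are elements of $\mathfrak M$, so $\mathfrak M$ does not depend on $D$.

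Let $H$ be the least admissible set containing $\mathfrak M$, and let $\kappa$ be the least ordinal not in $H$. We use the following facts (Moschovakis 1974; Barwise 1975).

- The largest closure ordinal of a positive induction on $\mathfrak M$ exists and equals $\kappa$. Turning parameters into arguments, we obtain a parameter-free induction of this length. Let $W$ be its fixpoint and $|w|$ the stage at which $w$ enters, with $|w|=\infty$ outside $W$.
- By the Stage Comparison Theorem, "$v\in W$ and $|v|<|w|$" and "$v\in W$ and $|v|\le|w|$" have parameter-free positive inductive definitions.
- $H$ satisfies $\Sigma$-reflection, $\Sigma$-collection and $\Sigma$-recursion. It contains the order type of every well-ordering that belongs to it.

Extend the system defining $W$ and these comparisons by
$$\mathrm{In}(w,x)\Leftrightarrow w\in W\wedge\exists v\,\big(|v|<|w|\wedge\theta^+(v,x)\big),$$
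$$\mathrm{Out}(w,x)\Leftrightarrow w\in W\wedge\forall v\,\big(|w|\le|v|\vee\theta^-(v,x)\big).$$
Here $\theta^+$ and $\theta^-$ are the negation normal forms of $\theta$ and $\neg\theta$, with $X(y)$ replaced by $\mathrm{In}(v,y)$ and $\neg X(y)$ by $\mathrm{Out}(v,y)$. The extended system is positive.

For $w\in W$, induction on $|w|$ shows that $\mathrm{In}(w,\cdot)$ is $X_{|w|}$ and that $\mathrm{Out}(w,\cdot)$ is its complement. Hence $X_\kappa=\{x:\exists w\,\mathrm{In}(w,x)\}$ has a positive inductive definition, uniformly in $D$.

**Step 4: Nothing changes after $\kappa$.** The stages below $\kappa$ are defined in $H$ by $\Sigma$-recursion, and quantifiers over $\mathfrak M$ are bounded in $H$. So $\Sigma$-reflection gives:

**(R)** *A positive formula over $\mathfrak M$, with parameters from $H$, that holds of $(I_\kappa,F_\kappa)$ holds of $(I_\alpha,F_\alpha)$ for some $\alpha<\kappa$.*

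Applied to $\mathrm{Tr}$, this shows $I_{\kappa+1}=I_\kappa$.

Now suppose $a\notin I_\kappa^\uparrow$, and let $\alpha<\kappa$. By (D), $I_\kappa$ blocks every derivation that contains $a$ and has its premises in $I_\alpha$. By (R), there is a least $f(\alpha)$ with $\alpha<f(\alpha)<\kappa$ such that $I_{f(\alpha)}$ blocks all of them. The function $f$ is $\Sigma$-definable in $H$.

Let $\mu$ be the successor cardinal of $\beth_{k-1}$. Every ordinal below $\mu$ is the order type of a well-ordering in $\mathfrak M$, and the set of these well-orderings is definable over $\mathfrak M$. By $\Sigma$-collection, $\mu<\kappa$. Iterate $f$ for $\mu$ steps, taking suprema at limits. By $\Sigma$-recursion, the iterates have a supremum $\gamma<\kappa$.

Since $\mu$ is regular, every small subset of $I_\gamma$ lies in $I_\alpha$ for one of the iterates $\alpha$. Hence $I_\gamma$ blocks every derivation that contains $a$ and has its premises in $I_\gamma$. By (D), $a\notin I_\gamma^\uparrow$, so $a\in F_{\gamma+1}\subseteq F_\kappa$.

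Thus stage $\kappa$ is the well-founded model, and Step 3 defines it. ∎

## Appendix C: Proofs of Section 6

### C.1 Proof of Theorem 7

We keep the notation of Appendix B.2, now for a $\nexists$-program with well-founded model $(I,J)$. Put $F=J^c$. Say that a small set $Z$ is *frozen at $\alpha$* if:

1. $\mathrm{Tr}(b;I_\alpha\cup Z^c,F_\alpha\cup Z^c)$ fails for every $b\in Z\setminus I_\alpha$.
2. $Z\setminus F_\alpha$ carries a derivation that has its premises in $I_\alpha$ and is not blocked by $I_\alpha\cup Z^c$.

If $Z$ is frozen at $\alpha$, then every later stage agrees with stage $\alpha$ on $Z$. Indeed, suppose stage $\beta\ge\alpha$ does. Then $I_\beta\subseteq I_\alpha\cup Z^c$ and $F_\beta\subseteq F_\alpha\cup Z^c$. By the first condition, no new member of $Z$ becomes true. By the second condition and (D), $Z\setminus F_\alpha\subseteq I_\beta^\uparrow$, so none becomes false. Limit stages are immediate.

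We next show that every atom $a$ lies in a set frozen at some $\alpha<\kappa$. Generate $J=I^\uparrow$ by stages $Y_\beta$, as in Step 2. Close $\{a\}$ under two operations:

- For $b\notin I$, add a set given by (W) for the failure of $\mathrm{Tr}(b;I,F)$.
- For $b$ entering at $Y_{\beta+1}$, add a set given by (W) for the failure of $\mathrm{Fa}(b;I,Y_\beta^c)$.

The first operation is where the absence of existential predicate variables is used.

The resulting set $Z$ is small. It satisfies both conditions with $(I,F)$ in place of $(I_\alpha,F_\alpha)$. For the second, order $Z\cap J$ compatibly with the stages $Y_\beta$ and take $Z\cap I$ as premises.

The small sets $Z\cap I$ and $Z\cap F$ have codes in $\mathfrak M$. By (R), they are contained in $I_\alpha$ and $F_\alpha$ for some $\alpha<\kappa$. Then $Z$ is frozen at $\alpha$.

Therefore $a\notin I$ if and only if there are $w\in W$ and a set $Z$ frozen at $|w|$ with $a\in Z\setminus I_{|w|}$. Using $\mathrm{In}$ and $\mathrm{Out}$, this condition is positive. So the complement of the query is in $\mathrm{IND}_k$. Strictness follows because $\mathrm{WF}_{k+1}=\mathrm{IND}_k$ is not closed under complement. ∎

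### C.2 Proof of Lemma 5

In this proof, *definable* means definable from ordinals and $D$. Put $M=\mathrm{HOD}_D$. This is a transitive model of ZFC that contains $D$ and every definable set of its own elements.

An object of order at most one is definable exactly when it lies in $M$, and for such an object we put $d^M=d$. For a definable object $d$ of order two, let $d^M$ be its restriction to arguments in $M$. This is an object of the same type in the sense of $M$. For a ground atom $a=p(\bar d)$ with definable arguments, put $a^M=p(\bar d^M)$.

Let $K$ be a definable interpretation, and let $\hat K$ be an interpretation in the sense of $M$. We use two relations, each required for all definable atoms $a$:

- $K\sqsubseteq\hat K$ if, whenever $a$ is true or false in $K$, the atom $a^M$ has the same value in $\hat K$.
- $K\asymp\hat K$ if $a$ and $a^M$ never have opposite values.

**Claim.** *If either relation holds between $K$ and $\hat K$, then it holds between $A(K)$ and $A^M(\hat K)$, where $A^M$ is the operator computed in $M$.*

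Assign definable objects to the variables of a rule, and assign their restrictions in $M$. We show by induction on an expression $E$ that its value at definable $\bar e$ and its value in $M$ at $\bar e^M$ are related in the same way. For a program predicate this is the hypothesis. For a variable, an input predicate or a built-in, the two values are equal.

Let $E=h(E_1,\dots,E_m)$. Individual arguments have the same value on both sides. Any other $E_i$ has order at most two, so its own arguments have order at most one. Its value $v_i$ is definable. Hence the restriction of $v_i$ to $M$ belongs to $M$, and by induction it is pointwise related to the value $\hat v_i$ computed there.

Suppose $\hat d_i\in M$ completes both $\hat v_i$ and this restriction. Then $\hat d_i=d_i^M$ for a definable completion $d_i$ of $v_i$: use $\hat d_i$ on arguments in $M$, and the true part of $v_i$ elsewhere.

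In the case of $\sqsubseteq$, every completion of $\hat v_i$ in $M$ is of this kind. So if $E$ is true at $\bar e$, then $h(\bar d^M,\bar e^M)$ is true for all completions in $M$. The same holds for falsity.

In the case of $\asymp$, at least one completion is of this kind, namely the union of the two true parts. Opposite values for $E$ would then give opposite values for $h(\bar d,\bar e)$ and $h(\bar d^M,\bar e^M)$, which is impossible.

Kleene's connectives preserve both relations, and existential variables range over $\mathbb N$ on both sides. This proves the claim.

Let $(\hat I,\hat J)$ be the well-founded model in $M$. The stages of Lemma 1 are definable. We prove $(I_\alpha,J_\alpha)\sqsubseteq(\hat I,\hat J)$ by induction on $\alpha$. Stage $0$ and limit stages are immediate. The atoms that become true at $\alpha+1$ are handled by the claim and (S1).

For the atoms that become false, put $Y=I_\alpha^\uparrow$. Let $G$ be the set of ground atoms $\hat a$ of $M$ such that every definable $a$ with $a^M=\hat a$ lies in $Y$. This set is definable, so $G\in M$. We must show $\hat J\subseteq G$.

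First, $(I_\alpha,Y)\asymp(\hat I\cap G,\hat J)$, by the induction hypothesis and the definition of $G$. Since $A_2(I_\alpha,Y)\subseteq Y$, the claim gives
$$A_1^M(\hat I\cap G,\hat J)\subseteq G.$$
By (S2) in $M$, we obtain $\hat I\subseteq G$.

Now $(\hat I,\hat J\cap G)$ is an interpretation, and $(I_\alpha,Y)\sqsubseteq(\hat I,\hat J\cap G)$. The claim gives
$$A_2^M(\hat I,\hat J\cap G)\subseteq G.$$
By (S3) in $M$, we obtain $\hat J\subseteq G$. This completes the induction.

If $\mathtt{out}(\bar n)$ is true in the well-founded model, it belongs to some $I_\alpha$, and hence to $\hat I$. ∎
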